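# Routing Via Three And Four Matchings On Graphs With Few Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *routing via matchings* model every vertex of a graph holds a pebble, and a step swaps the pebbles along a matching. The routing number is the number of steps needed for the worst permutation. Banerjee and Richards showed that only complete graphs have routing number at most two. We determine how much of this density is still forced when one or two more steps are allowed. Let $f_k(n)$ be the least number of edges in an $n$-vertex graph with routing number at most $k$. The two parts of the paper prove the following: 1) $f_3(n)=(1/4+o(1))n^2$. 2) $f_4(n)$ equals $n^{3/2}$ up to a polylogarithmic factor. Both upper bounds come from probabilistic constructions that contain some vertices of degree $n-1$.

## 1 Edges Versus Steps In Routing Via Matchings

Let $G$ be a graph on $n\ge2$ vertices, and let the pebble at $v$ have destination $\pi(v)$. We identify a matching of $G$ with the involution that it performs, and we compose from right to left. The *routing time* $rt(G,\pi)$ is the least $k$ such that $\pi$ is a product of $k$ matchings. Note that $rt(G,\pi)=rt(G,\pi^{-1})$. The *routing number* $rt(G)$ is the maximum over all $\pi$.

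Banerjee and Richards [2] described the permutations that can be routed in two steps. They deduced that $rt(G)\le 2$ only for cliques, so $f_2(n)=\binom n2$. We ask how far this conclusion extends. With three steps, half of the edges are still needed, and half are enough.

**Theorem 1.** $n^2/4-n/2\le f_3(n)\le n^2/4+O(n^{1.9})$.

With four steps, the only obstacle up to logarithms is that the graph must have enough matchings.

**Theorem 2.** $n^{3/2}/9\le f_4(n)\le O(n^{3/2}\log^{51}n)$.

We have not tried to optimize the error terms. In the proofs of both upper bounds $n$ is sufficiently large.

### 1.1 Introduction And Prior Results

The model is due to Alon, Chung and Graham [1], who proved $rt(K_n)\le 2$. They also record Goddard's result that $rt(K_{s,s})=4$ for $s\ge3$. Li, Lu and Yang [8] treated unbalanced complete bipartite graphs. The bound for Cartesian products in [1] gives four steps for $K_{n/2}\times K_2$, and six steps for $K_{\sqrt n}\times K_{\sqrt n}$. The latter graph has about $n^{3/2}$ edges.

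Horn and Purcilly [6] obtained constant routing numbers for strong expanders of polynomial degree. Nenadov [11] proved $rt(G)=O(\log n/\log(d/\lambda))$ for $(n,d,\lambda)$-graphs with $d$ large and $\lambda<d/72$. These results determine the number of steps up to a constant factor. We know of no earlier graphs with $o(n^2)$ edges and routing number four.

| Steps | Sparsest earlier example known to us | Least number of edges | Remark |
|---|---|---|---|
| 2 | $K_n$ | $\binom n2$ | [1, 2] |
| 3 | $(1/2-o(1))n^2$ edges | $(1/4+o(1))n^2$ | Theorem 1 |
| 4 | about $n^2/4$ edges | $n^{3/2}\log^{O(1)}n$ | Theorem 2 |

*Table 1. Edges needed for a given routing number.*

Deciding whether $rt(G,\pi)\le k$ is NP-complete for every $k\ge3$ [2, 7], so one cannot expect a simple description of the routable permutations beyond two steps. Pippenger and Yao [12] studied the analogous extremal problem for switching networks of bounded depth. There an edge carries a single message, whereas here moving one pebble forces another to move the opposite way.

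### 1.2 Routing A Cycle In Two Steps

Let $(a_i)_{i\in\mathbb Z_\ell}$ be a cycle of a permutation $\sigma$, with $\sigma(a_i)=a_{i+1}$. We say that it *folds* if there is an $s$ such that $a_ia_j$ is an edge whenever $i\ne j$ and $i+j\in\{s,s+1\}$. Parts (a) and (b) below restate the two-step analysis of [1, 2].

**Lemma 1.**

(a) A cycle that folds can be routed in two steps on its own vertices. So can two cycles of equal length that are completely joined to each other.

(b) If $rt(G,\sigma)\le2$, then any cycle of $\sigma$ that is the only one of its length folds.

(c) A cycle of length $\ell$ folds in each of the following cases.

1. Its vertices form a clique.
2. It has at least $\ell/2$ consecutive vertices, each adjacent to all other vertices of the cycle.
3. It consists of two intervals that are cliques, and their first vertices or their last vertices are adjacent.
4. It equals $(v_1\,v_3\,v_5\cdots v_6\,v_4\,v_2)$ for a path $v_1v_2\cdots v_\ell$ of $G$.

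*Proof.* (a) For one cycle, use $a_i\leftrightarrow a_{s-i}$ and then $a_i\leftrightarrow a_{s+1-i}$. For two cycles, use $a_i\leftrightarrow b_{-i}$ and then $a_{i+1}\leftrightarrow b_{-i}$.

(b) If $\sigma=M_2M_1$, then $M_1\sigma M_1=\sigma^{-1}$. So $M_1$ maps the cycle onto itself and reverses it, say $M_1(a_i)=a_{s-i}$. Then $M_2(a_i)=a_{s+1-i}$.

(c) Case 1 is clear. In case 2, number the remaining vertices $a_1,\dots,a_q$, where $2q\le\ell$, and take $s=0$. In case 3, let one interval be $a_1,\dots,a_q$. Take $s=q+1$ if the first vertices are adjacent, and $s=q$ if the last ones are. In case 4, take $a_0=v_1$ and $s=-1$. ∎

### 1.3 Three Steps Need Half Of The Edges

The next lemma extends Goddard's lower bound from complete bipartite graphs to all graphs.

**Lemma 2.** If $G$ has three pairwise non-adjacent vertices, then $rt(G)\ge4$.

*Proof.* Let $W$ be the set of these vertices. Let $\pi$ permute $W$ cyclically and fix everything else. Suppose that $\pi=M_3M_2M_1$, and put $\sigma=\pi M_1=M_3M_2$.

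Let $w\in W$. If $M_1$ fixes $w$, then $\sigma(w)=\pi(w)$. Otherwise $M_1(w)\notin W$, and $\sigma$ maps $w\mapsto M_1(w)\mapsto\pi(w)$. So $W$ lies on one cycle of $\sigma$, of length $3\le \ell\le6$, on which no two vertices outside $W$ are consecutive. Off this cycle $\sigma$ agrees with $M_1$, so all other cycles have length at most two. By Lemma 1(b) the cycle folds.

For $\ell=3,4,5,6$, the positions of $W$ are, up to rotation, $\{0,1,2\}$, $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,4\}$. The residues that are not sums of two distinct positions form the sets $\emptyset$, $\{0\}$, $\{0,2\}$ and $\{1,3,5\}$. None of these contains two consecutive residues. So folding requires an edge inside $W$, a contradiction. ∎

Hence the complement of a graph with $rt(G)\le3$ is triangle-free. By Mantel's theorem it has at most $n^2/4$ edges, which gives the lower bound in Theorem 1.

### 1.4 Half Of The Edges Are Enough

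Split the vertices as evenly as possible into two cliques $A$ and $B$, called *sides*. Make a set $U\subseteq A$ of $\lceil n^{0.7}\rceil$ vertices *universal*, that is, adjacent to all other vertices. Add each remaining edge independently with probability $p=n^{-0.1}$, and put $z=\lceil n^{0.2}\rceil$. By Chernoff's bound and a union bound, we can fix an outcome with $n^2/4+O(n^{1.9})$ edges and the following property.

$(*)$ Any disjoint sets $S,S'$ of at least $z$ vertices each have at least $p|S||S'|/2$ edges between them.

*Proof of correctness.* Given $\pi$, we build a matching $M$ such that $\rho=\pi M$ can be routed in two steps. This suffices because $\pi=\rho M$. A vertex is *settled* once its image under $M$ has been chosen. Vertices that are never settled are fixed by $M$. A *jump* is a vertex that $\rho$ sends to the other side. A cycle of $\rho$ without jumps lies in a clique, so only cycles with jumps need attention.

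Call $x$ a *crosser* if $\pi(x)$ is on the other side. Both sides have the same number $s$ of crossers. For a crosser $x$, let $g(x)$ be the first crosser among $\pi(x),\pi^2(x),\dots$. Then $g$ permutes the crossers and exchanges the sides. As long as $M$ moves only crossers, the crosser following $x$ on its $\rho$-cycle is $g(M(x))$. A crosser that is matched to a crosser of the other side is not a jump.

Suppose that $s\ge\sqrt n$. Call a crosser *good* if it has at least $ps/2$ neighbors among the crossers of the other side, and *bad* otherwise. By $(*)$, each side has fewer than $z$ bad crossers. Since $z=o(ps)$, the following two operations are available while only $O(z)$ crossers are settled or reserved.

**Linking.** Let $y,y'$ be crossers on the same side. Suppose that $y$ and $w=g^{-1}(y')$, the *ends* of the link, are good and unsettled. Choose $z$ crossers $x'$ on the side of $w$ that are adjacent to $y$. Choose $z$ other crossers $x''$ on that side with $g(x'')$ adjacent to $w$. We can do this so that they and their $g$-images avoid $y$, $w$ and all settled or reserved crossers. By $(*)$, some $g(x')$ is adjacent to some $x''$. Match
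$$y\leftrightarrow x',\qquad g(x')\leftrightarrow x'',\qquad g(x'')\leftrightarrow w.$$
Now $\rho$ leads from $y$ to $y'$ without a jump.

**Finishing.** Suppose that all bad crossers are settled, and that both sides have equally many settled crossers. The bipartite graph on the unsettled crossers has minimum degree at least $z$ and no empty $z\times z$ subgraph. So it satisfies Hall's condition. We add a perfect matching of it to $M$, which creates no jump.

Each $u\in U$ has one of five types: it is fixed by $\pi$, or it is moved and is classified by the sides of $\pi^{-1}(u)$ and $\pi(u)$. Let $U'$ be a set of at least $|U|/5$ vertices of one type. In the first two cases below we begin as follows.

**Isolating the jumps.** If $s<\sqrt n$, let $Z$ be the set of all crossers. Otherwise let $Z$ be the union of those pairs $\{x,g(x)\}$, with $x\in A$, that contain a bad crosser. Let $M$ fix $Z$. Every maximal $g$-path $z_1,\dots,z_k$ in $Z$ that is not a whole cycle starts in $A$ and ends in $B$. For each such path, link $g(z_k)$ to $z_1$. The ends of these links are good and distinct, and we reserve them beforehand.

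The $\rho$-cycles through $Z$ are now determined, and we call them *special*. Whenever a special cycle has a maximal stretch $v_1,\dots,v_r$ of $r\ge2$ non-crossers, match $v_1\leftrightarrow v_r$. This splits off the cycle $(v_2\cdots v_r)$, which has no jump.

The special cycles now have $O(|Z|)$ vertices in total. Each consists of an even number of *blocks*, its maximal intervals within one side. Every block ends at a vertex of $Z$. On each special cycle, all blocks but at most one have at most two vertices.

**Case 1: $U'$ is fixed by $\pi$.** Matching $x\in Z$ with $u\in U'$, instead of fixing $x$, inserts $u$ just after $x$ on its cycle. So we may insert one universal vertex in any gap between blocks.

Let a special cycle have blocks $D_0,\dots,D_{2k-1}$, where only $D_0$ may be long. We lay it out as the path of Lemma 1(c4), in the groups
$$D_0,\quad D_1\cup D_{2k-1},\quad\dots,\quad D_{k-1}\cup D_{k+1},\quad D_k.$$
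The cycle turns around inside the first and last groups. In a middle group, $D_i$ takes the odd positions from left to right, and $D_{2k-i}$ takes the even positions from right to left. Their sizes differ by at most one, so this is possible if the group starts at a position of suitable parity.

We obtain that parity by separating consecutive groups with one or two vertices of $U'$. Two such vertices have positions of different parity, so they fall in different gaps. Each group lies within one side, so the sequence is a path of $G$ and the cycle folds. If $s\ge\sqrt n$, apply Finishing.

**Case 2: $U'$ is moved, with $\pi^{-1}(u)$ and $\pi(u)$ on the same side.** For each special cycle, of length $\ell$ say, choose $u_1,\dots,u_\ell\in U'$. We require all the pairs $\{u_i,\pi^{-1}(u_i)\}$ to be disjoint, unsettled and off the special cycles. Match $u_i\leftrightarrow\pi^{-1}(u_{i+1})$, with indices modulo $\ell$.

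This creates no jump, and it settles equally many crossers on each side. It makes $(u_1\cdots u_\ell)$ a cycle of $\rho$, which is routed together with the special cycle by Lemma 1(a). If $s\ge\sqrt n$, apply Finishing.

**Case 3: $\pi^{-1}(u)$ and $\pi(u)$ are on different sides.** Replacing $\pi$ by $\pi^{-1}$ if needed, assume that $\pi^{-1}(u)\in A$ and $\pi(u)\in B$ for $u\in U'$. These $u$ are crossers, so $s\ge\sqrt n$.

The vertices $u\in U'$ with $g^2(u)=u$ lie on distinct cycles of $\pi$. Pair up all but at most one of them, and match $\pi^{-1}(u)\leftrightarrow\pi^{-1}(u')$ for each pair. This merges the two cycles and leaves the set of crossers unchanged. The rest of $M$ will move only crossers, so we absorb these swaps into $\pi$.

We can now choose greedily a set $F\subseteq U'$ of $8z$ vertices with $g^2(u)\neq u$. We take them at distance at least five, along the cycles of $g$, from each other and from all bad crossers. Each member of $F$ is used at most once below.

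First match to a member of $F$ every crosser of $B$ that is bad, or that equals $g^{\pm1}(x)$ for a bad $x\in A$. This uses fewer than $3z$ members.

Next, for each bad $x\in A$, choose $u\in F$ and $x',x''\in g(F)$, using three new members of $F$, such that $\pi(u)$ is adjacent to $\pi(x')$. This is possible by $(*)$, since at least $2z$ members are unused. Match $x\leftrightarrow u$, let $M$ fix $x'$ and $x''$, and link
$$g(u)\text{ to }x',\qquad g(x')\text{ to }M(g^{-1}(x)),\qquad g(M(g(x)))\text{ to }x'',\qquad g(x'')\text{ to }u.$$
We reserve all crossers within distance two of $F$ beforehand. By the choice of $F$, the ends of all links are good, distinct and unsettled.

The first two links create a cycle whose only jumps are $x\mapsto\pi(u)$ and $x'\mapsto\pi(x')$. The other two create a cycle whose only jumps are $u$ and $x''$, and these are adjacent. Both cycles fold by Lemma 1(c3). We have settled equally many crossers on each side, so Finishing applies. This proves Theorem 1. ∎

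## 2 A Sparse Graph With Routing Number Four

The lower bound is a standard count. A connected graph with $E$ edges has at most $\sum_{j\le n/2}\binom Ej\le(2eE/n)^{n/2}$ matchings. If its routing number is at most $k$, then $(2eE/n)^{kn/2}\ge n!\ge(n/e)^n$. Hence
$$f_k(n)\ge\frac n{2e}\left(\frac ne\right)^{2/k},\tag{1}$$
and in particular $f_4(n)\ge n^{3/2}/9$. For three steps, (1) gives only order $n^{5/3}$, far below Theorem 1. We show that for four steps it is nearly exact.

We will write $\pi=\rho\sigma$, where each factor takes two steps. The factor $\rho$ permutes pebbles inside about $\sqrt n$ cliques. Finding $\sigma$ then amounts to splitting a digraph on these cliques into closed trails that Lemma 1 can route.

We do this in rounds. Each round covers all current arcs with the help of a smaller reserve, and the unused part of the reserve is the input to the next round. This organization is borrowed from the iterative absorption method for graph decompositions (see [3]).

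### 2.1 The Construction

Put
$$\lambda=\lceil\log_2n\rceil,\quad N=\lceil\sqrt n\rceil,\quad R=\lambda^{16},\quad h=\lambda^3RN,\quad\varepsilon=\lambda^{-7},\quad\eta=\lambda^{-3}.$$
Let $I$ be the largest integer with $2^Ih\le n$, so that $1\le I\le\lambda/2$.

There are $N$ *boxes*. For each $0\le i\le I$ there are $2^i$ *colors of level* $i$, and the single color of level $0$ is called $o$. Each vertex draws a list of $R$ boxes and, for each level, a list of $R$ colors. All entries are uniform and independent. In particular, every vertex lists $o$. The colors $c$ of level less than $I$ receive disjoint sets $H_c$ of $h$ vertices each, called *helpers*.

The graph $G$ has the following edges.

1. Two vertices that list a common box are adjacent.
2. Two vertices that list a common color of level $I$ are adjacent.
3. Each $H_c$ is a clique and is completely joined to the vertices that list $c$.

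Thus the vertices of $H_o$ are universal. The expected number of edges is at most
$$n^2R^2/N+n^2R^2/2^I+n(\lambda R+1)h=O(n^{3/2}\lambda^{51}).$$

**Definition 1 (Price System).** A *price system* of level $i$ gives each color $c$ of that level a set $A_c$ of boxes, a real number $\mu_c$, and a real function $\varphi_c$ on the boxes. For boxes $K,K'$, sort the colors $c$ with $K,K'\in A_c$ by increasing value of
$$\mu_c+\varphi_c(K')-\varphi_c(K),$$
breaking ties in a fixed way. Let $F(K,K')$ be the set of the first $\lceil\eta2^i\rceil$ of them. It is undefined if there are fewer.

**Lemma 3.** The lists can be chosen so that $G$ has $O(n^{3/2}\lambda^{51})$ edges and the following hold.

(P1) For every set $S$ of boxes, there are fewer than $N$ vertices whose fraction of list entries in $S$ differs from $|S|/N$ by more than $\varepsilon/10$.

(P2) Take any price system of level $i$. Give some vertices $x$ arbitrary pairs $(K_x,K'_x)$ for which $F$ is defined. Then fewer than $N2^i$ of them list no color of $F(K_x,K'_x)$.

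*Proof.* By Hoeffding's inequality, (P1) fails with probability at most $2^Nn^N(2e^{-\lambda^2/50})^N=o(1)$.

For (P2), the function $F$ is determined by the sets $A_c$ and by the signs of at most $N^24^i$ linear forms in $(N+1)2^i$ variables. Any $q$ linear forms in $d$ variables have at most $(2q+1)^d$ sign patterns. So there are $\exp(O(\lambda N2^i))$ functions $F$. The same bound holds for the number of ways to choose $N2^i$ vertices and their pairs.

For fixed choices, all these vertices miss their sets with probability at most $\exp(-\eta RN2^i)$, and $\eta R=\lambda^{13}$. Summing over the choices and the levels, (P2) fails with probability $o(1)$. Markov's inequality handles the number of edges. ∎

We fix such lists. From now on $\pi$ is an arbitrary permutation, and $m$ is the number of vertices that it moves.

### 2.2 From Routing To Closed Trails

Suppose that a cycle of $\sigma$ is completely joined to $H_c$, and that $H_c$ has enough unused fixed points of $\pi$. We may then let $\sigma$ act on some of these fixed points as a cycle of the same length, which we call a *mirror*. The two cycles are routed together by Lemma 1(a). On the mirror, $\rho=\pi\sigma^{-1}$ is a cycle inside the clique $H_c$.

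If $m<\lambda RN$, let $\sigma=\pi$ on the moved vertices and give each of these cycles a mirror in $H_o$. This routes $\pi$ in four steps. So we assume that $m\ge\lambda RN$.

A *placement* puts each moved vertex into a box that it lists, with two exceptions. A vertex of $H_o$ may go into any box. A vertex may also be a *stray*, which sits alone in an extra box of its own. In every case the vertices in one box form a clique.

We view each moved vertex $x$ as an *arc*. Its tail is the box of $x$, and its head is the box of $\pi(x)$. Loops and parallel arcs are allowed. The resulting digraph is *balanced*, meaning that indegree equals outdegree at every box.

Suppose that we partition the arcs into closed trails, and let $\sigma$ send each arc to its successor. Then $\sigma(x)$ and $\pi(x)$ lie in the same box. So $\rho=\pi\sigma^{-1}$ preserves every box and can be routed in two steps. It remains to find a placement and trails for which Lemma 1 routes $\sigma$.

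**Definition 2 (Web).** A digraph on a set $A'$ of boxes is *$r$-expanding* if at least $r\min(|S|,|A'\setminus S|)$ arcs leave every $S\subseteq A'$. It is an *$r$-web* if it is also balanced and has outdegrees at most $420r$.

**Lemma 4.** Let $D$ and $X$ be arc-disjoint digraphs on $A'$. Suppose that $X$ is $r$-expanding, and that indegree and outdegree in $D$ differ by at most $r$ at each box. Then $D\cup X'$ is balanced for some $X'\subseteq X$.

*Proof.* The excesses of $D$ sum to zero. So their sum over any $S$ is at most $r\min(|S|,|A'\setminus S|)$ in absolute value. This is the cut condition for an integral flow in $X$, with unit capacities, that cancels the excesses [5]. ∎

### 2.3 Building The Reserves

Let $J$ be the largest integer $j\le I$ with $2^j\lambda RN\le m$. Only colors of level at most $J$ are used from now on. A color $c$ of level less than $I$ is *mobile* if $\pi$ moves more than half of $H_c$. If $o$ is mobile, choose a set $W\subseteq H_o$ of $2N$ moved vertices with $W\cap\pi(W)=\emptyset$. Otherwise put $W=\emptyset$.

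An *$r$-supply* is a set of $210rN$ moved vertices. We ask for the following supplies, disjoint from each other and from $W\cup\pi^{-1}(W)$.

- Each mobile color $c$ gets a $2\lambda^2R$-supply $Y_c\subseteq H_c$.
- The color $o$ gets a $\lfloor m/(1000N)\rfloor$-supply $Z$, and a $2^jR$-supply $Z_j$ for each $1\le j\le J$.
- Each color $c$ of level $i$ gets an $R$-supply $X_{c,j}$ for each $j\in\{0\}\cup\{i,\dots,J\}$. These consist of vertices that list $c$.

Each $Y_c$ takes an $O(1/\lambda)$ fraction of the moved vertices of $H_c$. The sets $Z_j$ and $X_{c,j}$ need $O(2^JRN)=O(m/\lambda)$ vertices in all. So at least $m/2$ moved vertices always remain free.

Choose the sets $Y_c$ and all supplies of $o$ first. Then serve the other colors greedily, and call a color *void* if too few free vertices list it.

Fewer than $\eta2^i$ colors of level $i$ are void. Suppose otherwise, and apply (P2) with every $A_c$ containing all boxes, with $\varphi_c=0$, and with $\mu_c$ equal to $0$ for void colors and $1$ for the others. Then all but $N2^i$ of the vertices left free list a void color of level $i$. This gives
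$$m/2-N2^i\le2^i(J-i+2)\cdot210RN=O(m/\lambda),$$
which is false.

**Lemma 5.** There are a placement and sets $A_c\subseteq A=A_o$ of original boxes with the following properties.

(a) There are fewer than $N$ strays, and none is in $H_o$. All other moved vertices lie in boxes of $A$, at most $101m/N$ to a box.

(b) $A_c$ is empty if $c$ is void, and $|A_c|\ge N/2$ otherwise. For each $i\le J$, every box of $A$ lies in $A_c$ for all but at most $2\eta2^i$ colors $c$ of level $i$.

(c) Every $r$-supply of a non-void color $c$ contains an $r$-web on $A_c$.

*Proof.* Split each $r$-supply of a non-void color into two *parts*, of sizes $10rN$ and $200rN$. A color has at most $6\lambda$ parts. For a part $Y$, put $d_Y=|Y|/N\ge R$.

*Random placement.* Put each moved vertex independently into a random entry of its list of boxes. Let $e_Y(S,S')$ count the arcs of $Y$ from $S$ to $S'$. The two ends of an arc are independent, because $x\ne\pi(x)$. By (P1), the mean of $e_Y(S,S')$ is within $\varepsilon|Y|/5+2N\le\varepsilon|Y|/2$ of $|Y||S||S'|/N^2$.

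This count depends on at most $2|Y|$ choices, and each choice changes it by at most $2$. By the bounded differences inequality [9], it deviates from its mean by more than $\varepsilon|Y|/2$ with probability at most $2e^{-\varepsilon^2|Y|/16}\le2e^{-\lambda^2N/16}$. There are at most $n4^N$ triples $(Y,S,S')$. So we can fix an outcome in which all of them satisfy
$$\left|e_Y(S,S')-d_Y|S||S'|/N\right|\le\varepsilon d_YN.\tag{2}$$

*Cleaning.* Initially let $A$ be the set of boxes that hold at most $100m/N$ vertices, so that $|A|\ge0.99N$. For non-void $c$, let $B_c$ initially be the set of boxes where some part $Y$ of $c$ has indegree or outdegree above $2d_Y$. By (2), each part contributes at most $2\varepsilon N$ boxes. Write $A_c=A\setminus B_c$ throughout, and apply the following rules as long as possible.

1. If a box of $A$ lies in $B_c$ for more than $\eta2^i$ colors of some level $i$, delete it from $A$.
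2. Let $Y$ be a part of $c$, and let $S\subseteq A_c$ satisfy $0<|S|\le|A_c|/2$. If $e_Y(S,A_c\setminus S)$ or $e_Y(A_c\setminus S,S)$ is less than $d_Y|S|/10$, add $S$ to $B_c$.

We claim that at all times $|A|\ge0.98N$, and each part has contributed at most $8\varepsilon N$ boxes to its set $B_c$. Assume this before a move, so that $|B_c|\le48\lambda\varepsilon N$ for every $c$. After a move of the first kind, the number of boxes deleted so far is at most $\lambda\cdot48\lambda\varepsilon N/\eta=o(N)$.

After a move of the second kind we still have $|A_c|\ge0.48N$. Let $S^+$ be the disjoint union of all sets added so far because too few arcs of $Y$ left them. Since $A_c$ only shrinks, (2) gives
$$0.48\,d_Y|S^+|-\varepsilon d_YN\le e_Y(S^+,A_c)\le d_Y|S^+|/10.$$
Hence $|S^+|\le3\varepsilon N$. The same holds for entering arcs, which proves the claim.

When the process stops, rule 1 gives $A_o=A$. Together with the bound on void colors, it also gives (b).

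*Webs.* The arcs of a part $Y$ with both ends in $A_c$ form a $d_Y/10$-expanding digraph with indegrees and outdegrees at most $2d_Y$. For an $r$-supply, the smaller part gives an $r$-expanding digraph with degrees at most $20r$. The larger part gives a $20r$-expanding digraph with degrees at most $400r$. By Lemma 4 we can balance the first using arcs of the second. The result is an $r$-web.

*The other vertices.* Take the vertices lying outside $A$ one at a time. Move each to a permitted box of $A$ that holds fewer than $100m/N$ vertices, and make it a stray if there is none. This changes no arc of a web.

At the end, at most $0.03N$ original boxes are outside $A$ or hold at least $100m/N$ vertices. So no vertex of $H_o$ is a stray. The whole list of a stray lies among these boxes, so (P1) gives (a). ∎

From now on $Y_c$, $Z$, $Z_j$ and $X_{c,j}$ denote these webs. Void colors have none.

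**Removing the strays.** First consider a cycle of $\pi$ that consists of $k$ strays. It is already a closed trail. If $o$ is not mobile, give it a mirror in $H_o$.

If $o$ is mobile, choose unused $u_1,\dots,u_k\in W$ whose $\pi$-images are not strays. There are enough of these, since there are fewer than $N$ strays. Move $u_{i+1}$ into the box of $\pi(u_i)$, with indices modulo $k$. Then $u_1,\dots,u_k$ is a closed trail of universal vertices, and Lemma 1(a) routes the two trails together. Only arcs of $W\cup\pi^{-1}(W)$ have changed, so the webs are intact. The number of vertices in a box has at most doubled.

Set all these trails aside. Every remaining stray lies on a path of arcs that leaves $A$, passes through boxes of strays, and returns to $A$. Contract each such path to one *long arc*, which lists only the color $o$. There are fewer than $N$ long arcs. We are left with a balanced digraph on $A$ whose outdegrees are at most $202m/N$.

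### 2.4 Coloring With Bounded Imbalance

The next lemma is the main step. Coloring each arc at random from its lists would not do, because $\pi$ can be chosen so that a given color is absent from all arcs entering a given box. We use linear programming duality instead. Property (P2) will show that few arcs have to fall back on a lower level.

**Lemma 6.** Let $1\le j\le J$, and let $r$ be a positive integer. Let $D$ be a balanced $r$-expanding subdigraph on $A$ with outdegrees at most $10^6r$. Put $\kappa_j=2|D|/2^j$, and put $\kappa_i=8\lambda^2N+1$ for $i<j$. Then the arcs of $D$ can be given colors of level at most $j$ so that:

1. every arc of color $c$ lists $c$ and has both ends in $A_c$;
2. in each color, indegree and outdegree differ by at most $6$ at every box;
3. each color of level $i$ is used on at most $\kappa_i+6$ arcs.

*Proof.* **Short closed walks.** Add dummy loops until every outdegree equals $\Delta=2\cdot10^6r$, and let $P$ be the transition matrix of the random walk. Then $P$ is the average of the identity and a doubly stochastic matrix. As in [10], this implies $\|P\xi\|^2\le\langle\xi,P\xi\rangle$ for all $\xi$.

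The symmetric chain $(P+P^{\mathsf T})/2$ has conductance at least $r/\Delta$. By Cheeger's inequality [13], its second eigenvalue is at most $1-(r/\Delta)^2/2$. So $P$ contracts vectors of sum zero by an absolute constant factor. With $\ell=\lambda^2$, every entry of $P^{\ell-1}$ is therefore $(1\pm n^{-2})/|A|$.

An arc from $K$ to $K'$ occurs $\ell\Delta^{\ell-1}P^{\ell-1}(K',K)$ times in total in the rooted closed walks of length $\ell$. Give all these walks a suitable common weight, and delete the dummy loops from them. We obtain weighted closed walks $\Gamma$ in $D$, each of length at most $\lambda^2$. They use each arc $x$ with total weight $1-\theta(x)$, where $0\le\theta(x)\le1/n$. Since $D$ is balanced, $\theta$ is a circulation. Its total mass is at most $1$.

**A fractional coloring.** Call a color of level at most $j$ *available* to an arc if it satisfies condition 1. The color $o$ is always available. We claim that each arc can be split fractionally among its available colors so that every color is exactly balanced, and every color of level $i$ has mass at most $\kappa_i$.

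Suppose not. By Farkas' lemma there are real functions $\varphi_c$ on the boxes and numbers $\mu_c\ge0$ with the following property. Put
$$v_c(x)=\mu_c+\varphi_c(\operatorname{head}x)-\varphi_c(\operatorname{tail}x),\qquad v(x)=\min_{c\text{ available to }x}v_c(x),$$
and let $\Lambda_i$ be the sum of $\mu_c$ over the colors of level $i$. Then
$$\sum_{x\in D}v(x)>\sum_{i=0}^j\kappa_i\Lambda_i.\tag{3}$$

Together with the sets $A_c$, these data form a price system at each level. By Lemma 5(b), $F$ is defined for all pairs of boxes in $A$. Call an arc $x$ *exceptional at level $i$* if it lists no color of $F(\operatorname{tail}x,\operatorname{head}x)$ at that level. No arc is exceptional at level $0$. By (P2), and counting the long arcs, at most $2N2^i$ arcs are exceptional at level $i$.

If $x$ is not exceptional at level $i$, then a color of $F$ is available to it. Hence, among the colors $c$ of level $i$ for which $A_c$ contains both ends of $x$, fewer than $\eta2^i$ have $v_c(x)<v(x)$.

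Assign each walk $\Gamma$ to the largest level $i\le j$ at which it has no exceptional arc. Discard the colors $c$ of this level for which $A_c$ misses a box of $\Gamma$. Then discard those with $v_c(x)<v(x)$ for some arc $x$ of $\Gamma$. At most a $3\eta\lambda^2\le1/2$ fraction of the colors is discarded.

For each remaining color $c$, the terms $\varphi_c$ cancel around $\Gamma$, so $\sum_{x\in\Gamma}v(x)\le|\Gamma|\mu_c$. Averaging over these colors gives
$$\sum_{x\in\Gamma}v(x)\le|\Gamma|\cdot\frac{2\Lambda_i}{2^i}.\tag{4}$$

The walks assigned to level $j$ have total weighted length at most $|D|$. A walk assigned to a level $i<j$ contains an arc that is exceptional at level $i+1$. So these walks have total weight at most $4N2^i$, and total weighted length at most $4\lambda^2N2^i$. Finally, since $\theta$ is a circulation,
$$\sum_x\theta(x)v(x)\le\sum_x\theta(x)v_o(x)\le\mu_o.$$
Adding this to the weighted sum of the inequalities (4) contradicts (3). The claim follows.

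**Rounding.** We use the argument of Beck and Fiala [4]. There is one variable for each arc and available color. Besides the equation of its arc, it occurs in at most three *side sums*, with coefficient $\pm1$. These are the balance of its color at the tail, the balance at the head, and the mass of its color.

Suppose that $q>0$ variables are fractional. They belong to at most $q/2$ arcs, and fewer than $q/2$ side sums contain more than six of them. So we can change the fractional variables along a line, preserving the arc equations and those side sums, until one more variable becomes $0$ or $1$. Repeat this until none is fractional. A side sum starts to change only when at most six of its variables are fractional, so it changes by at most $6$. ∎

### 2.5 The Upper Bound

*Proof of Theorem 2.* Start with the balanced digraph left at the end of Section 2.3. Remove all webs except $Z$, and call the result $D_J$. It is balanced. Since it contains $Z$, it meets the expansion and degree conditions of Lemma 6 with $r=\lfloor m/(1000N)\rfloor$. For $j=J,J-1,\dots,1$, do the following.

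1. Color $D_j$ by Lemma 6.
2. For each non-void color $c$ of level at most $j$, use Lemma 4 to balance the new arcs of color $c$ with arcs of $X_{c,j}$. Give those arcs the color $c$.
3. Let $D_{j-1}$ consist of $Z_j$ and the unused arcs of these webs $X_{c,j}$.

The arcs colored in one round form a balanced digraph, and $D_j$ is balanced. So the arcs taken in step 2 form a balanced digraph, and therefore $D_{j-1}$ is balanced. It is $2^jR$-expanding because it contains $Z_j$, and its outdegrees are at most $1260\cdot2^jR$. Thus the next round can proceed.

At the end, give all of $D_0$ the color $o$, and give each web $X_{c,0}$ the color $c$. Expand the long arcs again. Every arc now has a color, except those in the webs $Y_c$ and those set aside with the strays.

The arcs of a non-void color $c$ all list $c$ and form a balanced digraph. This digraph is connected, because $X_{c,0}$ is connected and spans $A_c$. So it is a single closed trail $T_c$. If $c$ has level $I$, then the vertices of $T_c$ form a clique, and $T_c$ folds.

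Suppose that $c$ has level less than $I$. By the choice of $J$ and the degree bound above, $|D_j|\le2\lambda2^jRN$ whenever $j<I$. So over all rounds Lemma 6 gives $O(\lambda RN)$ arcs the color $c$. The webs $X_{c,j}$, the digraph $D_0$ and the expansion of long arcs add $O(\lambda RN)$ more. Hence $|T_c|\le\lambda^2RN$. There are two cases.

- **The color $c$ is not mobile.** Then $H_c$ has at least $h/2\ge\lambda^2RN+N$ fixed points of $\pi$, and fewer than $N$ have been used. Give $T_c$ a mirror.
- **The color $c$ is mobile.** The web $Y_c$ is a closed trail with at least $2\lambda^2R|A_c|\ge|T_c|$ arcs, all of them helpers of $c$. Concatenate it with $T_c$ at a box of $A_c$. The resulting cycle folds by Lemma 1(c2).

All moved vertices are now partitioned into closed trails, and Lemma 1 routes the resulting $\sigma$ in two steps. By Section 2.2, $\rho=\pi\sigma^{-1}$ takes two more. Since $\pi$ was arbitrary, $rt(G)\le4$. ∎

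We do not know whether the logarithmic factor in Theorem 2 can be removed, or whether maximum degree $n^{1/2+o(1)}$ is possible in four steps. We also leave open whether the exponent in (1) is correct for every $k\ge5$. If it is, then three is the only number of steps $k\ge2$ for which counting gives the wrong exponent.
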